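# Beating ε⁻² for second-order KKT points of bound constrained quadratic programs is equivalent to speeding up all local search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the total time needed to find an ε-KKT point (projected gradient of norm at most ε) of a normalized, possibly nonconvex quadratic program with bound constraints. Such a point is called second-order if the Hessian is positive semidefinite on its free variables. A simple feasible descent method finds one in time $\mathrm{poly}(\text{size})\,\varepsilon^{-2}$. We prove that the exponent 2 can be lowered if and only if every local search problem with objective values in $\{0,\dots,T\}$ can be solved in time $\mathrm{poly}(\text{size})\,T^{\lambda}$ for one fixed $\lambda<1$. More exactly, the best exponent of the first problem is twice that of the second. For ordinary ε-KKT points, the best exponent is at least twice that of local search along a unique verifiable path. Hence, if the latter search admits no power saving, no algorithm improves the exponent 2 of gradient projection, even for explicitly given quadratics.

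**Keywords:** *Computational complexity, Inequality constrained optimization, KKT point, Local search, Quadratic programming, SQP method.*

## 1. Introduction

Consider the nonlinear program

$$\min\ f(x)\quad \text{s.t.}\quad g_j(x)\le 0,\ \ j\in I. \tag{1}$$

An SQP method replaces it by a sequence of subproblems

$$\min\ \nabla f(x)^Td+\tfrac12 d^THd\quad \text{s.t.}\quad g_j(x)+\nabla g_j(x)^Td\le 0,\ \ j\in I. \tag{2}$$

Spellucci [19], Zhu [21], and Sohrabi-Haghighat and Ghasemi [18] reduce the work per iteration by solving a few equality constrained subproblems in place of (2). Regularized Newton methods make the opposite choice. They keep the exact Hessian and the inequalities in the subproblem, and reach a KKT residual ε with $O(\varepsilon^{-3/2})$ evaluations [4,15], as in the unconstrained case [16]. Gradient projection needs $O(\varepsilon^{-2})$ very cheap steps.

Behind these choices lies one question: can any balance between the number of iterations and their cost bring the *total work* below $\varepsilon^{-2}$? We study it for the simplest nonconvex case of both (1) and (2):

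$$\min\ f(x)=\tfrac12x^THx+c^Tx\quad\text{s.t.}\quad x\in X=\{x\in\mathbb R^n:\underline x\le x\le\bar x\}. \tag{3}$$

Throughout, the data are rational, $H$ is symmetric, $\underline x<\bar x$, $X$ lies in the Euclidean unit ball, $\|H\|\le1$ and $\|c\|\le1$. The feasible set is compact and the active gradients are linearly independent, so (3) belongs to the problem class of [18]. A point $x\in X$ is an **ε-KKT point** if

$$\|x-P_X(x-\nabla f(x))\|\le\varepsilon, \tag{4}$$

where $P_X$ is the projection onto $X$. It is a **second-order ε-KKT point** if, in addition, the principal submatrix of $H$ on the free variables $\{i:\underline x_i<x_i<\bar x_i\}$ is positive semidefinite. This says that the equality constrained subproblem on the active set is convex.

With equalities only, the KKT conditions of a quadratic program are a linear system. Convex quadratic programs are solvable in polynomial time [14]. For indefinite $H$, Ye [20] reaches a relative complementarity gap ε in time proportional to $\varepsilon^{-1}$, up to logarithms. Converted to (4), this again gives the exponent 2.

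Two kinds of lower bounds are known. Oracle bounds of order $\varepsilon^{-2}$ hold for unknown smooth functions [7] and, despite higher-order smoothness, for feasible sets accessed by projections [22]. They do not apply to an algorithm that reads the data of (3). Completeness results do apply to explicit data [2,8,11,17]. The closest work is that of Fearnley, Goldberg, Hollender and Savani [9], who proved that finding a KKT point of a box constrained quadratic program is CLS-complete. Their reduction needs an accuracy exponentially small in the size of the simulated circuit. It is evidence against running times polynomial in $\log(1/\varepsilon)$, but it does not determine the exponent of $1/\varepsilon$.

In this paper, we give a reduction that preserves the exponent. For every $\delta>0$, a local search problem of size $s$ with objective values in $\{0,\dots,T\}$ is turned, in polynomial time, into one problem (3) and an accuracy ε with

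$$\varepsilon^{-2}\le \mathrm{poly}(s)\,T^{1+\delta}.$$

Every second-order ε-KKT point solves the search problem. If the search follows a unique verifiable path, every ε-KKT point solves it. Together with an easy converse, this shows unconditionally that the best exponent for second-order points is twice the best exponent for local search. The optimality of the number 2 is conditional on the hypothesis that the corresponding search admits no power saving. Some hypothesis is needed, since all these exponents vanish if P = NP.

Two ideas are borrowed. Enforcing piecewise linear gates by quadratic penalties, whose KKT conditions perform backpropagation, is due to [9]. Storing checkpoints of a long computation goes back to Bennett [3] and was used for verifiable paths in [1,6,12]. Our contribution is to avoid the loss of accuracy. We use only gates that are nonexpansive in the maximum norm, so the penalty weights need not depend geometrically on the circuit depth. We also place the checkpoints on length scales proportional to the square roots of their rewards, which keeps the Hessian small.

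Section 2 describes the reduction, and Section 3 analyzes all approximate KKT points of the resulting program. Section 4 determines the relation between the exponents. Section 5 gives consequences and conclusions.

## 2. Description of the reduction

A **line** consists of an integer $T\ge1$ written in binary, a label $v^0\in\{\pm1\}^m$, and two Boolean circuits. The circuit $V(i,v)$ declares a pair of a time $i\ge0$ and a label $v\in\{\pm1\}^m$ *valid* or *invalid*. The circuit $S(i,v)$ returns a label. The pair $(0,v^0)$ is valid, and every pair with $i>T$ is invalid. Let $s\ge m$ be the encoding length. We consider two kinds of solutions:

- an *end* is a valid pair $(i,v)$ such that $(i+1,S(i,v))$ is invalid;
- a *collision* consists of two valid pairs $(i,v)$ and $(i,v')$ with $v\ne v'$.

The problem LINE asks for an end. The problem UNIQUE LINE asks for an end or a collision. Following $S$ from $(0,v^0)$ solves both in at most $T+1$ steps.

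LINE is general local search [13]. Given circuits for an objective $P$ with values in $\{0,\dots,T\}$ and a neighbor map $N$, call $(i,v)$ valid when $P(v)\ge i$, and put $S(i,v)=N(v)$. An end then satisfies $P(N(v))\le P(v)$. Conversely, a line is a local search problem with objective $i+1$ on valid pairs and 0 on invalid pairs, the latter being sent to $(0,v^0)$. UNIQUE LINE is a total version of the sink-of-verifiable-line problem [1,6]; compare [10].

We evaluate Boolean circuits on real numbers, with positive for true, $\max$ for OR, and a change of sign for NOT. The inputs will be variables $y_{r,i}\in[-1,1]$ and $b_r\in[0,1]$. A *literal* is one of

$$\pm1,\qquad \pm y_{r,i},\qquad \pm y_{r,i}/2,\qquad \pm(2b_r-1).$$

Gates are numbered $k=1,\dots,G$. Gate $k$ has an output $z_k$, intended to equal $\max(\alpha_k,\beta_k)$. Each argument $\alpha_k,\beta_k$ is a literal or $\pm z_j$ with $j<k$. A *signal* is a literal or some $\pm z_k$. Minima and absolute values are expressed by $\min(\alpha,\beta)=-\max(-\alpha,-\beta)$ and $|\alpha|=\max(\alpha,-\alpha)$. Induction on the gates gives the following property.

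**(B)** If all inputs of a circuit have modulus at least $\rho>0$ and its gates are evaluated exactly, then every signal has modulus at least $\rho$. Its sign is the Boolean value determined by the signs of the inputs.

**Algorithm A.** The input is a line, and $\delta>0$ is fixed.

**Step 0.** Scales. Let $B\ge4$ be a power of 4 with $B^\delta\ge36$. Let $K$ be the least integer with $B^K>T$. Put $W_\ell=(36B)^\ell$ and $W=W_{K-1}$.

**Step 1.** Registers. For each *level* $\ell=0,\dots,K-1$ and each $j=1,\dots,B$, create a register $r=(\ell,j)$ with variables $y_r\in[-1,1]^m$ and $b_r\in[0,1]$. The literal $2b_r-1$ is its *flag*.

In a Boolean state, each register is on or off and holds a label $v_r$. Let $d_\ell$ be the largest $j$ such that $(\ell,j)$ is on, or 0 if there is none. Define

$$t_\ell=\sum_{k=\ell}^{K-1}d_kB^k,\qquad t_K=0,\qquad \tau_{(\ell,j)}=t_{\ell+1}+jB^\ell. \tag{5}$$

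Thus $\tau_r$ depends only on the flags of higher levels. The *current label* $\bar v$ is the label of $(\ell,d_\ell)$ for the least $\ell$ with $d_\ell>0$. That register has $\tau_r=t_0$. If all registers are off, put $\bar v=v^0$.

**Step 2.** Circuits. Build the following circuits, with no shared gates.

**Step 2.1.** For each register $r$ of level $\ell$, let $A_r$ compute $V(\tau_r,v_r)$ from $y_r$ and the flags of levels above $\ell$. Form the *test*

$$a_r=\min\{A_r,|y_{r,1}|,\dots,|y_{r,m}|\}$$

and the *masks*

$$\mu_{r,i}=-\max(1-2b_r,\,-y_{r,i}/2),\qquad i=1,\dots,m.$$

All these gates have level $\ell$.

**Step 2.2.** Let the vector of signals $h_0$ compute $S(t_0,\bar v)$ from the flags, with the masks $\mu_r$ supplied in place of the labels. These gates have level 0. For $\ell\ge1$, put $h_\ell=\mu_{(\ell-1,B)}$. We call $h_\ell$ the *guide* of level $\ell$.

**Step 3.** Parameters. Each gate has three variables $z_k,p_k,q_k$, so the total number of variables is $n=KB(m+1)+3G$. A variable has the level of its register or gate. Set

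$$\eta=\frac1{300n},\qquad \Lambda=\frac{4B}{\eta},\qquad \omega=\frac1{7200B^2m},\qquad \zeta=\frac{\omega}{100n}.$$

Impose the bounds $|z_k|\le1+k\eta$ and $0\le p_k,q_k\le5$.

**Step 4.** Objective. For a gate $k$ of level $\ell$, put $M_k=\Lambda W_\ell$ and

$$E_k=\tfrac12(z_k-\beta_k-p_k)^2+\tfrac12(p_k-q_k-\alpha_k+\beta_k)^2+p_kq_k.$$

Define a quadratic polynomial in $\xi=(y,b,z,p,q)$ by

$$F=\Phi+\sum_kM_kE_k,\qquad \Phi=-\sum_{r=(\ell,j)}W_\ell\Big[b_r\big(a_r-\tfrac12\big)+\omega\,h_\ell^Ty_r\Big]. \tag{6}$$

Here $a_r$ and the entries of $h_\ell$ are signals, hence affine in $\xi$.

**Step 5.** Normalization. Put $L=10\Lambda n$ and $R=5n\sqrt W$. For each variable $\xi_i$ of level $\ell$, put $x_i=\sqrt{W_\ell}\,\xi_i/R$. Output the resulting box $X$ and

$$f(x)=\frac{F(\xi)-F(0)}{LR^2},\qquad \varepsilon=\frac{\zeta}{2LR}.$$

**Remarks.**

- The registers are checkpoints of a counter in base $B$. A register is rewarded for holding a valid label for its time. The weak guide term offers the next label to level 0, and passes the label of a full level to the level above.
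- A gate of level $\ell$ reads only variables of level at least $\ell$. Hence a variable of level $\ell$ influences only gates and tests of level at most $\ell$, and guides $h_{\ell'}$ with $\ell'\le\ell+1$. We shall use this with the estimates

$$B\sum_{\ell'<\ell}W_{\ell'}\le\frac{W_\ell}{35},\qquad \omega Bm\sum_{\ell'\le\ell+1}W_{\ell'}\le72\,\omega B^2mW_\ell=\frac{W_\ell}{100}. \tag{7}$$

**Lemma 2.1** *For fixed δ, Algorithm A runs in time polynomial in $s$. Its output is a problem (3), and $\varepsilon^{-2}\le\mathrm{poly}(s)\,T^{1+\delta}$.*

Proof. The number $B$ is constant and $K=O(s)$, so all circuits have polynomial size. Each $\sqrt{W_\ell}$ is an integer of polynomial length. Since $|\xi_i|\le5$, the box $X$ lies in the unit ball.

Consider $F$ in the variables $\sqrt{W_\ell}\,\xi_i$. As a function of $\xi$, each $E_k$ has a Hessian of norm at most 25 and a gradient at 0 of norm at most 11. It involves only variables of level at least that of gate $k$. After scaling, $M_kE_k$ therefore contributes at most $25\Lambda$ and $11\Lambda\sqrt W$ to these two norms.

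The function $\Phi$ has at most $n$ products. Since $36B\omega\le1$, each contributes at most 1 and $\sqrt W$ to the two norms after scaling. As $3G\le n$, the scaled Hessian has norm at most $L$, and the scaled gradient at 0 has norm at most $L\sqrt W$. Hence $\|H\|\le1$ and $\|c\|\le1$.

Finally, $\varepsilon^{-2}=O(B^6m^2n^8)\,W$ and $W\le(B^{K-1})^{1+\delta}\le T^{1+\delta}$. ∎

## 3. Global analysis of the KKT points

Throughout this section, an arbitrary ε-KKT point of the constructed problem is given. We first replace it by an exact KKT point of a perturbed problem.

**Lemma 3.1** *There are a feasible point $\xi$ and a vector $e$ such that $\xi$ is a KKT point of $F_e(\xi)=F(\xi)+e^T\xi$, and $|e_i|\le\zeta W_\ell$ for each variable of level $\ell$. Each coordinate of $\xi$ is within $0.01$ of the corresponding unscaled coordinate of the given point. If the given point is second-order, then $\nabla^2F$ is positive semidefinite on the free variables of $\xi$.*

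Proof. Let $x$ be the given point and $x^+=P_X(x-\nabla f(x))$. If $x_i^+$ is at a bound, put $x_i'=x_i^+$ and $w_i=\nabla_if(x)$. This number is nonnegative at a lower bound and nonpositive at an upper bound. Otherwise put $x_i'=x_i$ and $w_i=0$; in this case $\nabla_if(x)=x_i-x_i^+$.

Then $\|x'-x\|\le\varepsilon$ and $\|w-\nabla f(x)\|\le\varepsilon$. So $x'$ is a KKT point after adding to $f$ a linear term with gradient $w-\nabla f(x')$, which has norm at most $2\varepsilon$. Undoing Step 5 gives

$$|e_i|\le2\varepsilon LR\sqrt{W_\ell}\le\zeta W_\ell.$$

The unscaled coordinates move by at most $\varepsilon R<0.01$. Every free variable of $x'$ is free at $x$, which proves the last claim. ∎

All values and derivatives below are taken at this point $\xi$. Put

$$\Delta_k=\alpha_k-\beta_k,\qquad g_k=\frac{\partial(F_e-M_kE_k)}{\partial z_k}.$$

**Lemma 3.2** *For every gate $k$, of level $\ell$, the following hold.*

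*(1) $|z_k-\max(\alpha_k,\beta_k)|\le\eta$ and $p_k,q_k<5$. Moreover, $p_k>0$ if $\Delta_k>\eta$, and $q_k>0$ if $\Delta_k<-\eta$.*

*(2) There are $\theta_k\in[0,1]$ and $|\nu_k|\le2\zeta W_\ell$ such that the partial derivatives of $M_kE_k$ with respect to $z_k,\alpha_k,\beta_k$ are*

$$-g_k,\qquad \theta_kg_k+\nu_k,\qquad(1-\theta_k)g_k-\nu_k.$$

*Here $\theta_k=1$ if $\Delta_k>\eta$, and $\theta_k=0$ if $\Delta_k<-\eta$. In particular, $\partial F_e/\partial z_k=0$.*

Proof. We use backward induction on $k$, and first bound $g_k$. Move $z_k$ at unit speed. Keep $y,b,p,q$ and the earlier outputs fixed, and move the later outputs according to

$$\dot z_j=\theta_j\dot\alpha_j+(1-\theta_j)\dot\beta_j. \tag{8}$$

Since $\partial F_e/\partial z_j=0$ for $j>k$, the derivative of $F_e-M_kE_k$ along this motion is $g_k$. By (2), the derivative of $M_jE_j$ for $j>k$ is just $\nu_j(\dot\alpha_j-\dot\beta_j)$.

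All speeds have modulus at most 1, and gates above level $\ell$ do not move. The penalties and the perturbation therefore contribute at most $5G\zeta W_\ell$. By (7), $\Phi$ contributes at most $(B+\frac1{35}+\frac1{100})W_\ell$. Hence

$$|g_k|+\zeta W_\ell\le2BW_\ell=\tfrac12\eta M_k. \tag{9}$$

Drop the index $k$. The KKT conditions in $(z,p,q)$ are those for minimizing

$$ME+gz+e_pp+e_qq$$

over the box of these three variables, with $\alpha,\beta,g$ frozen. This function is strictly convex, because the quadratic part of $E$ is $\frac12(z-p)^2+\frac12p^2+\frac12q^2$. Its minimizer over the larger set $\mathbb R\times\mathbb R_+^2$ is

$$p=\Big(\Delta-\frac{g+e_p}M\Big)_+,\qquad q=\Big(-\Delta-\frac{e_q}M\Big)_+,\qquad z=\beta+p-\frac gM. \tag{10}$$

By (9), this point satisfies (1). Since $|\alpha|,|\beta|\le1+(k-1)\eta$, it lies in the box. It is therefore the actual value of $(z,p,q)$.

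The derivative of $ME$ in $z$ is $-g$ by (10). Its derivative in $\alpha$ is

$$M(\Delta-p+q)=M(\Delta_+-p)-M\big((-\Delta)_+-q\big)=\theta(g+e_p)-\theta'e_q,$$

where $\theta,\theta'\in[0,1]$ are difference quotients of $t\mapsto t_+$. By (9), we can take $\theta=1$ if $\Delta>\eta$ and $\theta=0$ if $\Delta<-\eta$. Put $\nu=\theta e_p-\theta'e_q$. The derivatives in $\alpha$ and $\beta$ sum to $g$, which proves (2). ∎

Two consequences will be used repeatedly. First, $\max$ is nonexpansive in the maximum norm. So every signal is within $G\eta<0.01$ of its value under exact evaluation at $(y,b)$.

Second, replace every gate by the linear rule $z_k=\theta_k\alpha_k+(1-\theta_k)\beta_k$. Each signal $\sigma$ becomes a convex combination $[\sigma]$ of literals, which is an affine function of $(y,b)$. Thus

$$\|\nabla_{y_r}[\sigma]\|_1\le1,\qquad|\partial_{b_r}[\sigma]|\le2. \tag{11}$$

An argument with positive weight in gate $k$ is within $2\eta$ of $z_k$. By induction we obtain:

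**(C)** Every literal with positive weight in $[\sigma]$ has a value within $2G\eta<0.01$ of $\sigma$.

**Lemma 3.3** *Let $r$ have level $\ell$.*

*(1) If $a_r\ge0.6$, then $b_r=1$. If $a_r\le0.4$, then $b_r=0$.*

*(2) We have*

$$W_\ell^{-1}\nabla_{y_r}F_e=-b_r\nabla_{y_r}[a_r]-\omega h_\ell+u_r+u_r', \tag{12}$$

*where $\|u_r\|_1\le1/100$ and $\|u_r'\|_1\le\omega/50$. If $b_r\le1/50$, then $u_r=0$.*

Proof. Move one coordinate of $(y_r,b_r)$ at unit speed, keep $p,q$ fixed, and move all outputs by (8). As before, the derivative of $F_e$ along this motion is the required partial derivative, and each penalty contributes only $\nu_k(\dot\alpha_k-\dot\beta_k)$.

For $b_r$, the explicit dependence of $\Phi$ gives $-W_\ell(a_r-\frac12)$. Only tests of lower levels read this flag. By (7) and (11), all remaining terms have total modulus at most

$$\Big(\frac2{35}+\frac2{100}+(1+10G)\zeta\Big)W_\ell<0.1\,W_\ell.$$

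The KKT condition in $b_r$ now gives (1).

For $y_r$, the only test that moves is $a_r$. This and the explicit dependence of $\Phi$ give the first two terms of (12). Let $W_\ell u_r$ be the contribution from the motion of the guides. It is bounded by (7) and (11). The guides read $y_r$ only through the masks $\mu_{r,i}$. If $b_r\le1/50$, then $1-2b_r>-y_{r,i}/2+\eta$, so each mask gives zero weight to $y_{r,i}$ and $u_r=0$.

The penalties and the perturbation give $W_\ell u_r'$, with $\|u_r'\|_1\le(m+5G)\zeta\le2n\zeta=\omega/50$. ∎

**Lemma 3.4** *Every register is of one of two types:*

$$\text{on: }\ a_r>0.9,\ \ b_r=1;\qquad\qquad\text{off: }\ a_r<0.6,\ \ b_r\le1/50.$$

*If $r$ is off and $b_r>0$, then $a_r>0.4$ and*

$$\nabla_{y_r}[a_r]=\big(\pi_i\,\mathrm{sign}\,y_{r,i}\big)_{i=1}^m,\qquad\pi_i\ge0,\quad\sum_i\pi_i=1. \tag{13}$$

Proof. We proceed from the highest level downward. By induction, all flags read by $a_r$ have modulus at least $0.96$. If $a_r>0.9$ or $a_r\le0.4$, the claim follows from Lemma 3.3(1).

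Suppose that $0.4<a_r\le0.9$. By (C), every literal with positive weight in $[a_r]$ has a value in $(0.39,0.91)$. It cannot be a constant or a signed flag. It is therefore $(\mathrm{sign}\,y_{r,i})\,y_{r,i}$ for some $i$ with $0<|y_{r,i}|<1$. This proves (13), with $\pi$ supported on free coordinates.

The left side of (12) vanishes on these coordinates. Multiplying by their signs and summing, we get

$$b_r\le2\omega m+\frac1{100}+\frac{\omega}{50}<\frac1{50}.$$

Lemma 3.3(1) then gives $a_r<0.6$. ∎

Put $v_r=\mathrm{sign}\,y_r$, with $\mathrm{sign}\,0=1$. Together with Lemma 3.4, this defines a Boolean state and hence the quantities in (5).

**Lemma 3.5**

*(1) If $a_r>0.4$, then $(\tau_r,v_r)$ is valid. In particular, $(t_0,\bar v)$ is valid.*

*(2) Every entry of every guide has modulus at least $0.4$, and $\mathrm{sign}\,h_0=S(t_0,\bar v)$. If $\ell\ge1$ and $(\ell-1,B)$ is on, then $\mathrm{sign}\,h_\ell=v_{(\ell-1,B)}$.*

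*(3) Let $r$ be an off register of level $\ell$, and let $v=\mathrm{sign}\,h_\ell$. If $(\tau_r,v)$ is valid, then $b_r>0$, and $(\tau_r,v)$, $(\tau_r,v_r)$ is a collision.*

Proof. (1) The exact value of $a_r$ is positive. So all entries of $y_r$ are nonzero and the exact value of $A_r$ is positive. The flags are nonzero as well, and (B) applies.

(2) If $r$ is on, then $|y_{r,i}|>0.89$ for all $i$, and the exact mask is $y_{r,i}/2$. If $r$ is off, the exact mask is $2b_r-1\le-0.96$. So all flags and exact masks have modulus above $0.44$, and the masks of the on registers carry their labels. Apply (B), allowing the error $0.01$.

(3) Suppose that $b_r=0$ or $v_r=v$. In either case, Lemma 3.4 gives $v_i\,b_r\,\partial_{y_{r,i}}[a_r]\ge0$ for all $i$. Since $u_r=0$, (12) yields

$$v_i\,W_\ell^{-1}\,\partial F_e/\partial y_{r,i}\le-0.4\,\omega+\omega/50<0.$$

The KKT conditions force $y_r=v$. By (B), the exact value of $a_r$ is then at least $0.96$, although $r$ is off. This contradiction shows that $b_r>0$ and $v_r\ne v$. Finally, $a_r>0.4$ by Lemma 3.4, so $(\tau_r,v_r)$ is valid by (1). ∎

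The next lemma shows that the situation in Lemma 3.5(3) always comes with negative curvature.

**Lemma 3.6** *If some off register has $b_r>0$, then $\nabla^2F$ is not positive semidefinite on the free variables.*

Proof. We have $0<b_r<1$ and $0.4<a_r<0.6$. Let $Z$ consist of the entries of $y_r$ and the outputs of the gates that compute $a_r$.

Start from the interval $J=\{a_r\}$. As long as the modulus of a variable in $Z$ lies outside $J$ but within $3\eta$ of it, extend $J$ to include that modulus. The final interval has length at most $3n\eta=0.01$, so $J\subset(0.39,0.61)$.

Define a direction $D$ as follows. A variable in $Z$ has speed $1$ if its value is in $J$, speed $-1$ if its value is in $-J$, and speed 0 otherwise. All other variables $y,b,z$ have speed 0. Flags and constants have modulus at least $0.96$, so the same rule describes the speed of every signal in the circuit of $a_r$. By the choice of $J$, two such signals whose values differ by at most $3\eta$ have the same speed.

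For each gate of this circuit, choose the speeds of $p_k,q_k$ using Lemma 3.2(1):

- If $|\Delta_k|\le2\eta$, then $\dot z_k=\dot\alpha_k=\dot\beta_k$. Put $\dot p_k=\dot q_k=0$.
- If $\Delta_k>2\eta$, then $\dot z_k=\dot\alpha_k$ and $p_k$ is free. Put $\dot p_k=\dot\alpha_k-\dot\beta_k$ and $\dot q_k=0$.
- If $\Delta_k<-2\eta$, then $\dot z_k=\dot\beta_k$ and $q_k$ is free. Put $\dot p_k=0$ and $\dot q_k=\dot\beta_k-\dot\alpha_k$.

The only other gates that read a variable in $Z$ are the masks of $r$. For these, $\alpha_k=1-2b_r$, $\Delta_k>2\eta$ and $\dot z_k=\dot\alpha_k=0$, so we use the second rule. All remaining speeds are zero.

The direction $D$ moves only free variables. Both squared expressions in every $E_k$ are constant along $D$, and $\dot p_k\dot q_k=0$. No flag or guide moves. It follows from (6) that

$$D^T\nabla^2F\,D=0,\qquad(\nabla^2F\,D)_{b_r}=-W_\ell\,\dot a_r=-W_\ell\ne0.$$

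Since $b_r$ is free, these two relations are impossible for a positive semidefinite submatrix. ∎

**Theorem 3.7** *Fix $\delta>0$. From a line of size $s$ with time bound $T$, Algorithm A constructs in polynomial time a problem (3) and an accuracy ε with $\varepsilon^{-2}\le\mathrm{poly}(s)\,T^{1+\delta}$ such that:*

*(1) every ε-KKT point yields an end or a collision;*

*(2) every second-order ε-KKT point yields an end.*

*The solution is recovered by at most $n$ comparisons on the coordinates of the point and a further computation polynomial in $s$.*

Proof. The size and accuracy bounds are Lemma 2.1. The pair $(t_0,\bar v)$ is valid. If it is an end, we are done, so suppose that $(t_0+1,S(t_0,\bar v))$ is valid.

The register $(K-1,B)$ is off, since its time is $B^K>T$. Hence there is a least $\ell$ with $d_\ell<B$. The register $r=(\ell,d_\ell+1)$ is off, and $\tau_r=t_\ell+B^\ell$.

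If $\ell=0$, then $\tau_r=t_0+1$ and $\mathrm{sign}\,h_0=S(t_0,\bar v)$. If $\ell>0$, then $(\ell-1,B)$ is on, its time is also $t_\ell+B^\ell$, and its label is $\mathrm{sign}\,h_\ell$. In both cases $(\tau_r,\mathrm{sign}\,h_\ell)$ is valid. Lemma 3.5(3) gives a collision and $b_r>0$. This proves (1). By Lemmas 3.1 and 3.6, this case cannot occur at a second-order point, which proves (2).

The recovery uses only the tests $b_r>1/2$ and the signs of entries $y_{r,i}$ of modulus above $0.39$. By Lemma 3.1, these can be read from the given point itself. ∎

## 4. The exponent of the running time

Let $\lambda_1$ and $\lambda_2$ be the infima of the numbers $\lambda\ge0$ for which UNIQUE LINE and LINE, respectively, can be solved in time $\mathrm{poly}(s)\,T^\lambda$. Then $0\le\lambda_1\le\lambda_2\le1$.

Let $\gamma_1$ and $\gamma_2$ be the infima of the numbers $\gamma\ge0$ for which an ε-KKT point and a second-order ε-KKT point of (3), respectively, can be found in time $\mathrm{poly}(\text{size})\,\varepsilon^{-\gamma}$. The size is the encoding length of the data and of $\varepsilon\in(0,1)$, and the polynomial may have any degree. One may use deterministic algorithms throughout, or bounded-error randomized algorithms throughout.

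For the converse reduction we use a standard feasible descent method. Fix a uniform product grid in $X$ such that every point of $X$ is within $\varepsilon^2/8$ of a grid point. We take the number of points on each side to be a power of 2, so that the grid points are the labels of some polynomial length.

**Algorithm B.** Start from any grid point $x$.

**Step 1.** Put $y=x$. While $H$ is not positive semidefinite on the free variables of $y$, find a direction $d$ supported on them with $d^THd<0$. Choose its sign so that $\nabla f(y)^Td\le0$, and move $y$ along $d$ until a new bound is reached.

**Step 2.** Put $y^+=P_X(y-\nabla f(y))$. If $\|y^+-y\|\le\varepsilon$, return $y$.

**Step 3.** Replace $x$ by a grid point nearest to $y^+$, and go to Step 1.

**Lemma 4.1** *Each iteration takes polynomial time. It either returns a second-order ε-KKT point or decreases $f(x)$ by at least $\varepsilon^2/4$. The algorithm stops after $O(\varepsilon^{-2})$ iterations.*

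Proof. Step 1 makes at most $n$ moves, none of which increases $f$. Symmetric Gaussian elimination supplies directions of polynomial encoding length that depend, up to sign, only on $H$ and the free set. Once the blocking bound is specified, a move is an affine map with coefficients of polynomial length. A composition of at most $n$ such maps again has polynomial length.

The projection satisfies

$$\nabla f(y)^T(y-y^+)\ge\|y-y^+\|^2. \tag{14}$$

Since $\|H\|\le1$, this gives $f(y^+)\le f(y)-\frac12\|y-y^+\|^2$. On $X$ we have $\|\nabla f\|\le2$, so rounding costs at most $\varepsilon^2/4$. The last claim follows from $|f|\le3/2$ on $X$. ∎

**Theorem 4.2** *The exponents satisfy*

$$\gamma_2=2\lambda_2,\qquad 2\lambda_1\le\gamma_1\le\gamma_2.$$

Proof. Suppose that second-order points can be found with exponent $\gamma$. By Theorem 3.7, LINE can be solved in time $\mathrm{poly}(s)\,T^{(1+\delta)\gamma/2}$ for every $\delta>0$. Hence $2\lambda_2\le\gamma_2$. The same argument gives $2\lambda_1\le\gamma_1$, and $\gamma_1\le\gamma_2$ is immediate.

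Conversely, given (3) and ε, take the grid points as labels and put $T=\lfloor12/\varepsilon^2\rfloor$. Call $(i,x)$ valid if

$$f(x)\le\tfrac32-\tfrac14i\varepsilon^2.$$

All pairs with $i=0$ are valid, and no pair with $i>T$ is valid. Let $S(i,x)$ be the grid point produced by Steps 1–3 when the stopping test is ignored. Both maps have circuits constructible in polynomial time.

At an end $(i,x)$, the decrease is less than $\varepsilon^2/4$. By Lemma 4.1, Algorithm B started at $x$ returns a second-order ε-KKT point in its first iteration. Hence $\gamma_2\le2\lambda_2$. ∎

To obtain numerical values for the exponents, we state two hypotheses. The second implies the first.

**H 4.1.** General local search admits no power saving, that is, $\lambda_2=1$.

**H 4.2.** UNIQUE LINE admits no power saving, that is, $\lambda_1=1$.

Both are unproved, but their black-box versions hold; compare [12]. Indeed, choose long independent random labels $v^1,\dots,v^T$, accept only the pairs $(i,v^i)$, and let $S$ reveal $v^{i+1}$ only at $(i,v^i)$. An algorithm that makes fewer than $T$ calls must guess a label. Superpolynomial hardness for explicit circuits has been derived from cryptographic assumptions [5,6]. H 4.1 and H 4.2 are sharper, quantitative forms of that hardness.

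Theorem 4.2 and Lemma 4.1 give at once:

**Theorem 4.3** *Under H 4.1, no algorithm finds second-order ε-KKT points of (3) in time $\mathrm{poly}(\mathrm{size})\,\varepsilon^{-\gamma}$ with $\gamma<2$. Under H 4.2, the same holds for ε-KKT points. In both cases the exponent 2 is attained by Algorithm B. Moreover, H 4.1 is necessary for the first conclusion.*

## 5. Consequences and conclusions

The first consequence needs no hardness hypothesis. It says that one indefinite subproblem with bounds can do the work of a whole run of a feasible descent method for (1).

**Corollary 5.1** *Let a method act on points encoded by $m$ bits, with a known feasible start. Suppose that its feasibility test, stopping test, iteration map, and a merit function $\psi$ with values in $[0,1]$ are given by circuits of total size $s$. Suppose also that every feasible point that fails the stopping test is mapped to a feasible point at which $\psi$ is smaller by at least $1/T$, for an integer $T\ge1$.*

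*Then, for each fixed $\delta>0$, one can construct in polynomial time a problem (3) and an accuracy*

$$\varepsilon'\ge T^{-(1+\delta)/2}/\mathrm{poly}(s,\log T)$$

*such that every second-order $\varepsilon'$-KKT point yields a feasible point that passes the stopping test.*

Proof. Call $(i,v)$ valid if $v$ is feasible and $\psi(v)\le1-i/T$, and let $S$ be the iteration map. The label of an end passes the stopping test. Apply Theorem 3.7. ∎

For a method with the usual decrease of order $\varepsilon^2$ per step, the accuracy needed in the quadratic program is thus $\varepsilon^{1+\delta}$, up to a polynomial factor.

The exponent depends on how stationarity is measured. The other common measure is the gap

$$\mathrm{gap}(x)=\max_{x'\in X}\nabla f(x)^T(x-x').$$

**Corollary 5.2** *Under H 4.2, no algorithm finds a feasible point of (3) with $\mathrm{gap}(x)\le\varepsilon$ in time $\mathrm{poly}(\mathrm{size})\,\varepsilon^{-\gamma}$ with $\gamma<1$.*

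Proof. By (14), such a point is a $\sqrt\varepsilon$-KKT point. Apply Theorem 4.3. ∎

By linear programming duality, the complementarity gap for any dual feasible multipliers is at least $\mathrm{gap}(x)$. Also, $f$ varies by at most 3 on $X$. Under H 4.2, the exponent 1 in Ye's bound [20] is therefore optimal as well.

A quadratic has no derivatives beyond the second, so it belongs to every higher-order smoothness class. Under H 4.2, the $O(\varepsilon^{-3/2})$ evaluation bounds for the residual (4) thus cannot be turned into running times of that order, even with an arbitrary polynomial factor in the input size. Whatever subproblems a method uses, and however it chooses its working sets, the worst-case exponent of its total work is at least 2.

The construction uses an indefinite Hessian and a box with sides of different lengths. It gives no lower bound for the convex subproblems of [18], and it does not concern the local rate of convergence. For ordinary ε-KKT points we have proved only $2\lambda_1\le\gamma_1\le2\lambda_2$. Identifying a discrete search problem whose exponent is exactly $\gamma_1/2$ remains open.
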